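# Minimax Balanced Importance Sampling Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the mean of a bounded function under a given distribution, when each of $t$ samples comes from another distribution chosen in view of the earlier samples. The effective sample size $Q_t$ is then random. Wawrzyński and Pacut stated that the mean-squared error of their balanced estimator is at most a constant times $\mathcal E(1/Q_t)$. We show that this fails by a factor of order $t$ for their estimator, and that the smallest factor any estimator can achieve is $2\ln t+O(\ln\ln t)$.

We then find the correct bound. For every distribution of $Q_t$ on $[1,t]$, the minimax mean-squared error is, within absolute constant factors, a truncated $L\log L$ norm of $1/Q_t$. We also obtain the exact asymptotic constant when this norm dominates $\mathcal E(1/Q_t)$ and $Q_t$ is much larger than $\ln t$. The upper bounds are attained by *calibrated* estimators, in any dimension and with only two moments of the density ratios.

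**Keywords:** Importance Sampling, Adaptive Sampling, Minimax Estimation, Reinforcement Learning.

## 1 Introduction

An agent that learns by reinforcement changes its policy in response to what it observes. When its stored experience is later used to assess another policy, the samples differ in quality, and their quality depends on earlier outcomes. The amount of useful data is therefore random, and it may be correlated with the estimation error.

Wawrzyński and Pacut [15] proposed to weight each sample by the inverse second moment of its density ratio. The sum $Q_t$ of these weights is an effective sample size. For these weights, their main result bounds the mean-squared error by a constant times $m=\mathcal E(1/Q_t)$.

Later work on adaptively collected data gives asymptotic normality of weighted estimators [6] and error bounds in terms of averaged second moments [8]. Deviation bounds are known for corrected importance weights [9, 10] and for heavy-tailed means [1, 2, 5, 16]. Optional stopping is known to cost an iterated logarithm when the error is rescaled by the realized sample size [7].

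The closest results we know are those of Shin, Ramdas and Rinaldo [13]. For the sample mean of a scalar bandit arm with exponentially decaying tails, they obtain risk bounds of order $m\ln(e/m)$ and $(\mathcal EQ_t^{-r})^{1/r}$, $r>1$, where $Q_t$ counts the draws. Importance weights need not have such tails. We prove a bound that implies both orders, needs two moments only, and holds for vectors. We also match it with a lower bound for each distribution of $Q_t$ separately.

Sec. 2 fixes the setting. In Sec. 3 we show that the bound of [15] is false under adaptation. Section 4 introduces the calibrated estimators and bounds their error. Section 5 shows that the bound is optimal, and Sec. 6 concludes. The longer proofs follow the references.

## 2 Problem formulation

We use the setting of [15]. A family of densities $\varphi(\cdot\,;\vartheta)$ on a space $\mathcal A$ is given. At moment $i$ an action $a_i\sim\varphi(\cdot\,;\theta_i)$ is drawn and a payment $d(a_i)\in\mathbb R^{n_d}$ is observed. The parameter $\theta_1$ is constant, and each later $\theta_i$ is a function of the preceding parameters, actions and payments. We call these functions the *mechanism*.

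The function $d$ is unknown, but $\|d(a)-c\|\le\sigma$ for a known baseline $c$ and a known $\sigma>0$. For a fixed $\theta$ we want to estimate

$$D=\int_{\mathcal A}d(\alpha)\varphi(\alpha;\theta)\,\mathrm d\alpha$$

from the *record* $(\theta_i,a_i,d(a_i))_{i\le t}$.

We assume that $\kappa_i=\int\varphi(\alpha;\theta)^2/\varphi(\alpha;\theta_i)\,\mathrm d\alpha$ is finite, and write

$$q_i=\frac1{\kappa_i},\qquad w_i=q_i\frac{\varphi(a_i;\theta)}{\varphi(a_i;\theta_i)},\qquad Q_t=\sum_{i=1}^tq_i .$$

Since $\kappa_i\ge1$, we have $0<Q_t\le t$. Let $\mathcal F_i$ be generated by the first $i$ actions. Then $q_i$ is $\mathcal F_{i-1}$-measurable and

$$\mathcal E\big(w_i(d(a_i)-c)\mid\mathcal F_{i-1}\big)=q_i(D-c),\qquad \mathcal E(w_i^2\mid\mathcal F_{i-1})=q_i. \tag{1}$$

The quantile function of $Q_t$ is denoted by $Q_t^*(u)$, $0<u<1$.

## 3 The Balanced Estimator

The optimized balanced estimator of [15] is

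$$\widehat D_t=c+\frac1{Q_t}\sum_{i=1}^tw_i\,(d(a_i)-c).$$

Proposition 1 of [15] asserts for it, with $\sigma=\|c\|+\sup\|d\|$, that

$$\mathcal E\|\widehat D_t-D\|^2\le\sigma^2\,\mathcal E(1/Q_t). \tag{2}$$

If $Q_t$ is non-random, (2) follows from (1) and the orthogonality of martingale increments. In general $Q_t$ depends on the earlier actions, and the cross terms dropped in Step 3 of the proof in [15] do not vanish.

The statement itself is false. Let $\mathcal A=\{0,1\}$, $\varphi(1;\vartheta)=\vartheta$, $d(a)=a$ and $c=0$. Take integers $s\ge2$ and $1\le k\le s$, and put $t=s^2$ and $\theta=D=1/s$. The first $k$ parameters equal $1/t$. For them the density ratio at action 1 is $s$, and $\kappa_i=2s/(s+1)<2$.

Let $A$ be the event that action 1 occurs in these $k$ steps, so that $P(A)=1-(1-1/t)^k\le k/t$. The remaining parameters equal a small $\eta$ on $A$, and $\theta$ otherwise. Then

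$$\mathcal E(1/Q_t)\le\frac kt\cdot\frac2k+\frac1{t-k}\le\frac4t .$$

Let $\eta\to0$. On $A$, the later $q_i$ tend to 0, and the later actions are all 0 with probability tending to 1. The estimate is thus at least $s/k$ in the limit. The mean-squared error is in the limit at least

$$P(A)\,(s/k-1/s)^2=(1-o(1))/k,\qquad t\to\infty .$$

For $k=1$, the left side of (2) is at least $1-o(1)$ and the right side is at most $4/t$.

### Normalization

Keeping the estimate bounded does not restore (2). Take $k=s$ above. On $A$, the estimate clipped to $[0,1]$ equals 1 in the limit. The normalized estimate $\sum w_id(a_i)/\sum w_i$ of [15] is at least $s/(s+k)=1/2$. Both have mean-squared error at least $(1/4-o(1))/\sqrt t$.

## 4 Calibrated Estimators

In Sec. 3 one large weight spoils the estimate, and the mechanism prevents any later correction. Such weights can be detected, because by (1) the sum $\sum w_i^2$ should be about $Q_t$. We shrink the weights until their sum of squares is nearly that small.

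Fix $\varepsilon\in(0,1]$ and let

$$V_t(\beta)=\sum_{i=1}^t\Big(\frac{w_i}{1+\beta w_i^2}\Big)^2,\qquad J=\lfloor\log_2Q_t\rfloor .$$

Let $\widehat\beta$ be the smallest of the numbers $k2^{-J-1}$, $k=0,1,\dots$, for which

$$V_t(\widehat\beta)\le(1+\varepsilon)Q_t .$$

It exists because $V_t$ decreases to 0. The *calibrated estimator* $\widetilde D_t$ is the projection of

$$c+\frac1{Q_t}\sum_{i=1}^t\frac{w_i}{1+\widehat\beta w_i^2}\,(d(a_i)-c)$$

onto the ball with center $c$ and radius $\sigma$. It uses neither the mechanism nor the distribution of $Q_t$. The form of the shrinkage is that of Su et al. [14]. Fitting weights to a known moment is an idea familiar from empirical likelihood [11].

**Proposition 1** *Let $K_\varepsilon=90\,\varepsilon^{-3/2}$. For every family, mechanism and payment function as in Sec. 2,*

$$\mathcal E\|\widetilde D_t-D\|^2\le\sigma^2\int_0^1\min\Big\{6,\ \frac{2(1+\varepsilon)\ln(K_\varepsilon/u)}{Q_t^*(u)}\Big\}\,\mathrm du. \tag{3}$$

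The proof is in the Appendix.

The right side of (2) is $\sigma^2\int_0^1\mathrm du/Q_t^*(u)$. Inequality (3) attaches a factor of about $2\ln(1/u)$ to the $u$-th quantile. This is the price of a mechanism that makes the sample small exactly when the error is large.

A simpler bound follows when $m=\mathcal E(1/Q_t)\le1$. Since $2\ln K_\varepsilon>6$, the integrand in (3) is at most $2(1+\varepsilon)\ln(K_\varepsilon/u)/\max\{Q_t^*(u),1\}$. Also, $\ln(K_\varepsilon/u)\le\ln(K_\varepsilon/m)+\ln_+(m/u)$, and the last term integrates to $m$. Hence

$$\mathcal E\|\widetilde D_t-D\|^2\le2(1+\varepsilon)\,\sigma^2m\ln(eK_\varepsilon/m). \tag{4}$$

In the example of Sec. 3 this is $O(\ln t/t)$. Hölder's inequality applied to (3) also gives a bound of order $(\mathcal EQ_t^{-r})^{1/r}$ for each $r>1$.

### Anchoring

For non-random $Q_t$, inequality (2) is true and has a better constant than (3). One estimator can nearly keep both guarantees. For $b>0$, let $\overline D_t$ be the projection of $\widehat D_t$ onto the ball with center $\widetilde D_t$ and radius $b\sigma/\sqrt{Q_t}$.

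**Proposition 2** *The root-mean-squared error of $\overline D_t$ exceeds that of $\widetilde D_t$ by at most $b\sigma\sqrt{\mathcal E(1/Q_t)}$. If $Q_t$ is non-random, then*

$$\mathcal E\|\overline D_t-D\|^2\le\frac{\sigma^2}{Q_t}\Big(1+K_\varepsilon(1+b^2/4)\,e^{-b^2/4}\Big).$$

The proof is in the Appendix. For large $b$ the constant is arbitrarily close to the one in (2).

## 5 Optimality

Let $\sigma=1$. A *profile* is a nondecreasing function $N:(0,1)\to[1,t]$. An instance of the problem *meets* the profile if $Q_t^*\ge N$ almost everywhere. Define

$$R_t(N)=\inf_{\check D}\ \sup\ \mathcal E\|\check D-D\|^2,$$

where the supremum runs over all instances that meet $N$. The estimator $\check D$ is any function of the record, and may depend on $\varphi$, $\theta$, $c$ and $N$. We put

$$m=\int_0^1\frac{\mathrm du}{N(u)},\qquad \Lambda=\int_0^1\frac{2\ln(1/u)}{N(u)}\,\mathrm du,\qquad \Lambda_1=\int_0^1\min\Big\{1,\frac{2\ln(1/u)}{N(u)}\Big\}\,\mathrm du .$$

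If $N=Q_t^*$, then $m$ is the $L^1$ norm of $1/Q_t$, and $\Lambda/2$ is its norm in the Zygmund space $L\log L$. The next proposition is our main result.

**Proposition 3** *For every $t$, every profile $N$ and every dimension $n_d$,*

$$\Lambda_1/256\le R_t(N)\le29\,\Lambda_1. \tag{5}$$

*If $t\to\infty$ and the profiles satisfy $N(0+)/\ln t\to\infty$ and $\Lambda/m\to\infty$, then*

$$R_t(N)=(1+o(1))\,\Lambda. \tag{6}$$

The proof is in the Appendix. The upper bound in (5) is attained for all profiles at once by $\widetilde D_t$ with $\varepsilon=1$. For any fixed $\varepsilon$ and $b$, both $\widetilde D_t$ and $\overline D_t$ attain (6) within the factor $1+\varepsilon$, without knowledge of $N$.

The estimators that define $R_t(N)$, like those of [15], see the parameters but not the mechanism that produced them. Knowing the mechanism does not rescue (2) either. Let $C_t$ be the infimum of all $C$ with the following property: for each family, each $\theta$ and each mechanism there is an estimator, *possibly depending on the mechanism*, whose mean-squared error is at most $C\,\mathcal E(1/Q_t)$ for every $d$ with $\|d-c\|\le1$.

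**Proposition 4** *As $t\to\infty$, $\;C_t=2\ln t+O(\ln\ln t)$.*

The proof is in the Appendix.

### An Example

Let $N(u)=\max\{\sqrt t,\,tu\}$. This describes an agent whose useful fraction of experience is roughly uniformly distributed. Direct integration gives

$$m=\frac{2+\ln t}{2t},\qquad \Lambda=2m+\frac{(\ln t)^2}{4t}.$$

Inequality (2) would promise an error of about $\ln t/(2t)$. By (6), the minimax error is $(1+o(1))(\ln t)^2/(4t)$.

## 6 Summary

Under adaptive sampling, the attainable mean-squared error is governed by the $L\log L$ norm of the inverse effective sample size, rather than by its mean. Calibrated estimators attain the minimax order for every profile, and the minimax constant in the regime (6). We have not determined the exact constant for general profiles with bounded $\Lambda/m$, nor the minimax error of each profile when the mechanism is disclosed to the estimator.

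## Appendix

### Proof of Proposition 1

The first three steps use a scalar inequality of Delyon [4], the hyperbolic cosine potential of Pinelis [12], and the method of mixtures [3]. The notation is:

1. $\mu=(D-c)/\sigma$ and $Y_i=w_i(d(a_i)-c)/\sigma$, so that $\|Y_i\|\le w_i$,
2. $T_i(\beta)=\sum_{l\le i}Y_l/(1+\beta w_l^2)-Q_i\mu$,
3. $G_i(\beta)=\sum_{l\le i}\ln(1+\beta w_l^2)-\beta Q_i$,
4. $h(x)=\cosh\|x\|$,
5. $\Delta=\|\widetilde D_t-D\|^2/\sigma^2$.

Since $D$ lies in the ball onto which we project, $\Delta\le4$ and $\Delta\le\|T_t(\widehat\beta)\|^2/Q_t^2$.

**Step 1.** We show that for all vectors $x,y$,

$$h(x+y)\,e^{-\|y\|^2/6}\le h(x)\big(1+\|y\|^2/3\big)+\nabla h(x)^Ty. \tag{7}$$

For real $y$, the function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at 0 and has derivative $y^3/(9+9y+3y^2)$. Hence $e^{y-y^2/6}\le1+y+y^2/3$. Applying this to $y$ and $-y$, with weights $e^x/2$ and $e^{-x}/2$, proves (7) on the line.

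In general, fix $\|x\|$ and $\|y\|$ and vary the cosine of the angle between the vectors. The right side of (7) is affine in this cosine. The left side is convex in it, because $z\mapsto\cosh\sqrt z$ is a power series with nonnegative coefficients. It thus suffices to check the cosines $\pm1$, which is the case already proved.

**Step 2.** We show that for fixed $r\in\mathbb R$ and $\beta\ge0$,

$$W_i(r,\beta)=h\big(rT_i(\beta)\big)\exp\Big\{G_i(\beta)-\frac{r^2}6\big(V_i(\beta)+2Q_i\big)\Big\}$$

is a supermartingale with $W_0=1$.

Put $\gamma=1+\beta w_i^2\ge1$, $x=rT_{i-1}(\beta)-rq_i\mu$ and $y=rY_i/\gamma$. Then $x$ is $\mathcal F_{i-1}$-measurable and $x+y=rT_i(\beta)$. Multiplying (7) by $\gamma$ and using $\|Y_i\|\le w_i$ gives

$$\gamma\,h\big(rT_i(\beta)\big)\,e^{-r^2w_i^2/(6\gamma^2)}\le h(x)\big(1+(\beta+r^2/3)w_i^2\big)+r\nabla h(x)^TY_i .$$

By (1), the conditional expectation of the right side is

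$$h(x)\Big(1+q_i(\beta+r^2/3)+rq_i\,\nabla\ln h(x)^T\mu\Big)\le h(x+rq_i\mu)\,e^{q_i(\beta+r^2/3)} .$$

Here we used $1+z\le e^z$ and the convexity of $\ln h$. As $x+rq_i\mu=rT_{i-1}(\beta)$, this is the supermartingale inequality.

**Step 3.** We construct nonnegative variables $Z_j$, $j\in\mathbb Z$, such that

$$\mathcal EZ_j\le1,\qquad \exp\Big\{\frac{Q_t\Delta}{2(1+\varepsilon)}\Big\}\le\frac{K_\varepsilon}4Z_J. \tag{8}$$

Let $\pi_0=1$ and $\pi_k=e^{1-\varepsilon(k-1)/2}$ for $k\ge1$. Their sum satisfies $\Pi\le1+e(1+2/\varepsilon)\le(1+3e)/\varepsilon$. Let $\nu_j=\varepsilon2^{j+1}/3$, and let $g_j$ be the centered normal density with variance $1/\nu_j$. Define

$$Z_j=\frac1\Pi\sum_{k\ge0}\pi_k\int W_t(r,k2^{-j-1})\,g_j(r)\,\mathrm dr .$$

Step 2 gives $\mathcal EZ_j\le1$.

Write $\widehat\beta=k2^{-J-1}$. We claim that $\pi_ke^{G_t(\widehat\beta)}\ge1$. This is clear for $k=0$. For $k\ge1$, the derivative of $\sum_i\ln(1+\beta w_i^2)$ in $\beta$ is at least $V_t(\beta)$, which exceeds $(1+\varepsilon)Q_t$ for $\beta\le(k-1)2^{-J-1}$. Since $1/2\le Q_t2^{-J-1}<1$,

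$$G_t(\widehat\beta)\ge\big(\varepsilon(k-1)-1\big)Q_t2^{-J-1}\ge\varepsilon(k-1)/2-1,$$

which proves the claim.

Keep only this $k$ in the sum defining $Z_J$, and put $A=(V_t(\widehat\beta)+2Q_t)/3$. Evaluating the Gaussian integral yields

$$Z_J\ge\frac1\Pi\sqrt{\frac{\nu_J}{A+\nu_J}}\ \exp\Big\{\frac{\|T_t(\widehat\beta)\|^2}{2(A+\nu_J)}\Big\}.$$

We have $A\le(1+\varepsilon/3)Q_t$ and $\varepsilon Q_t/3<\nu_J\le2\varepsilon Q_t/3$. Thus $A+\nu_J\le(1+\varepsilon)Q_t$, and the square root is at least $\sqrt{\varepsilon/6}$. Since $4\sqrt6\,(1+3e)<90$, (8) follows.

**Step 4.** We integrate (8) against the distribution of $Q_t$. After enlarging the probability space, we may write $Q_t=Q_t^*(U)$ with $U$ uniform on $(0,1)$. The function

$$f(u)=2(1+\varepsilon)\ln(K_\varepsilon/u)/Q_t^*(u)$$

is decreasing and tends to infinity at 0. Let $u_0=\sup\{u:f(u)>6\}$. If $u_0=1$, then (3) follows from $\Delta\le4$. Otherwise put $n_0=\inf_{u>u_0}Q_t^*(u)$. Since $f\le6$ on $(u_0,1)$, we have $2(1+\varepsilon)/n_0\le6/\ln90<2$.

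By (8) and $\ln z\le z-1$,

$$\Delta\le f(U)+\frac{2(1+\varepsilon)}{Q_t}\Big(\frac{UZ_J}4-1\Big). \tag{9}$$

On $\{J=j\}$ we have $1/Q_t\le2^{-j}$ and $U\le P(Q_t<2^{j+1})$. If also $U>u_0$, then $2^{j+1}>n_0$. Using $\mathcal EZ_j\le1$, we obtain

$$\begin{aligned}
\mathcal E\Big(\frac{UZ_J}{Q_t};\,U>u_0\Big)&\le\sum_{j:\,2^{j+1}>n_0}2^{-j}P(Q_t<2^{j+1})\\
&\le\mathcal E\frac4{\max\{Q_t,n_0\}}\le\frac{4u_0}{n_0}+4\,\mathcal E\Big(\frac1{Q_t};\,U>u_0\Big).
\end{aligned}$$

The last term of (9) therefore has expectation at most $2(1+\varepsilon)u_0/n_0\le2u_0$ over $\{U>u_0\}$. On $\{U\le u_0\}$ we use $\Delta\le4$. Altogether

$$\mathcal E\Delta\le6u_0+\int_{u_0}^1f(u)\,\mathrm du=\int_0^1\min\{6,f(u)\}\,\mathrm du .\qquad\blacksquare$$

### Proof of Proposition 2

The first claim is Minkowski's inequality.

If $Q_t\Delta\le b^2$, then $D$ lies in the ball, and projection does not increase the error of $\widehat D_t$. In any case $\overline D_t$ lies on the segment between $\widehat D_t$ and $\widetilde D_t$. Hence

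$$\|\overline D_t-D\|^2\le\|\widehat D_t-D\|^2+\sigma^2\Delta\,\mathbf 1\{Q_t\Delta>b^2\}.$$

For non-random $Q_t$ the first term has expectation at most $\sigma^2/Q_t$ by (1). Moreover $J$ is non-random, so (8) gives $P(Q_t\Delta>z)\le K_\varepsilon e^{-z/4}/4$ for $z\ge0$. Integrating this tail gives

$$\mathcal E(Q_t\Delta;\,Q_t\Delta>b^2)\le K_\varepsilon(1+b^2/4)e^{-b^2/4}.\qquad\blacksquare$$

### A reduction to coin tossing

A *coin problem* consists of finitely many hypotheses $\omega$. Each has a mean $\mu_\omega\in(-1,1)$ and a stopping rule, possibly randomized, with values $\tau\in\{1,\dots,t\}$. Under $\omega$, independent signs $x_1,x_2,\dots$ with mean $\mu_\omega$ are drawn, and an observer sees $x_1,\dots,x_\tau$. Let $B$ be the least mean-squared error for estimating $\mu_\omega$ when $\omega$ is uniformly distributed.

**Lemma** *For every coin problem and every $\delta>0$ there is a collection of instances, with a common family and a common $\theta$, and with $c=0$ and $\sigma=1$, on one of which any given estimator has mean-squared error at least $B-\delta$. In each instance $Q_t\ge\tau$, where $\tau$ is distributed as under one of the hypotheses. If the rule is non-randomized and does not depend on $\omega$, all the instances have the same mechanism.*

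**Proof.** It suffices to use one coordinate of the payment. Let $\mathcal A=[0,2)$. For $0<\vartheta\le1$, let $\varphi(\cdot\,;\vartheta)$ equal $\vartheta$ on $[0,1)$ and $1-\vartheta$ on $[1,2)$. Take $\theta=1$, so that $q_i=\theta_i$.

Split $[0,1)$ into $M$ equal cells. For a key $s=(s_0,\dots,s_{M-1})\in[0,1)^M$ put

$$z(a)=(Ma+s_{\lfloor Ma\rfloor})\bmod1 .$$

For every key, $z(a)$ is uniform when $a$ is uniform on $[0,1)$. In instance $(\omega,s)$, let $d=0$ on $[1,2)$. On $[0,1)$ let $d(a)=1$ if $z(a)<(1+\mu_\omega)/2$, and $d(a)=-1$ otherwise. Then $D=\mu_\omega$.

The mechanism uses $\theta_i=1$ until the rule of $\omega$, applied to the payments, stops. Afterwards it uses $\theta_i=\eta$. The relative position of $z(a_i)$ within its interval, below or above $(1+\mu_\omega)/2$, is uniform and independent of $d(a_i)$. It supplies any randomization the rule needs. The mechanism is thus deterministic, $\tau$ has exactly the prescribed distribution, and $Q_t\ge\tau$.

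Now draw $\omega$ and $s$ uniformly, and generate in advance $t$ actions from $\varphi(\cdot\,;1)$. They lie in distinct cells except with probability at most $t^2/M$. Given any such actions and $\omega$, the values $z(a_i)$ are independent and uniform. The actions after $\tau$ all lie in $[1,2)$ except with probability at most $t\eta$.

Hence, up to total variation $t^2/M+t\eta$ in the joint distribution with $\omega$, the observer of the coin problem can simulate the record by attaching independent uniform actions to $x_1,\dots,x_\tau$. We may assume that the estimator takes values in $[-1,1]$. Its average error is then at least $B-4(t^2/M+t\eta)$. Choose $M$ large and $\eta$ small. $\blacksquare$

### Proof of Proposition 3

For $0<u\le1/2$ define $\xi(u)\ge0$ by $\exp(-\xi^2/2-\xi)=2u$. We first prove that for every $\varepsilon\in(0,1)$,

$$R_t(N)\ge\int_0^{1/2}\min\Big\{\varepsilon^3,\ (1-\varepsilon)^4\frac{\xi(u)^2}{\lceil N(u)\rceil}\Big\}\,\mathrm du. \tag{10}$$

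The hypotheses will form a hypercube, as in Assouad's method [17], with one coordinate for each scale of the error.

**Step 1.** We bound the overlap of two coins. Let $P_+$ and $P_-$ be the distributions of $k$ independent signs with means $\mu_+$ and $\mu_-$ in $[-\sqrt\varepsilon,\sqrt\varepsilon]$, where $\mu_+-\mu_-=2\rho>0$. Then

$$\sum_x\min\{P_+(x),P_-(x)\}\ge e^{-y^2/2-y},\qquad y=\frac{\rho\sqrt k}{1-\varepsilon}. \tag{11}$$

To see this, choose by continuity a mean $\mu_0$ between $\mu_-$ and $\mu_+$ whose product distribution $P_0$ satisfies $\mathrm{KL}(P_0\|P_+)=\mathrm{KL}(P_0\|P_-)$. One of $\mu_\pm$ is within $\rho$ of $\mu_0$. The divergence for one sign has second derivative $1/(1-\mu^2)\le1/(1-\varepsilon)$ in its first mean $\mu$. So the common divergence is at most $y^2/2$.

Let $\ell_\pm=\ln(P_\pm/P_0)$. Under $P_0$, the difference $\ell_+-\ell_-$ has mean 0. It is affine in $\sum x_i$ with slope $\operatorname{artanh}\mu_+-\operatorname{artanh}\mu_-\le2\rho/(1-\varepsilon)$. Thus $\mathcal E_0|\ell_+-\ell_-|\le2y$, and

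$$\mathcal E_0\min\{\ell_+,\ell_-\}=\tfrac12\mathcal E_0(\ell_++\ell_-)-\tfrac12\mathcal E_0|\ell_+-\ell_-|\ge-y^2/2-y .$$

The left side of (11) equals $\mathcal E_0e^{\min\{\ell_+,\ell_-\}}$, so Jensen's inequality proves (11).

**Step 2.** We choose the hypotheses. Let $\rho_j=\varepsilon^{3/2}(1-\varepsilon)^j$ for $j\ge0$. These numbers sum to $\sqrt\varepsilon$. For $u<1/2$, let $j(u)$ be the least $j$ such that

$$\rho_j\le(1-\varepsilon)\,\xi(u)/\sqrt{\lceil N(u)\rceil}.$$

The function $j(u)$ is nondecreasing, and $\rho_{j(u)}^2$ is at least the integrand in (10). Fix $\bar u<1/2$ and take

$$\mu_\omega=\sum_{j=0}^{j(\bar u)}\omega_j\rho_j,\qquad \omega_j\in\{-1,1\}.$$

Choose $0=v_0<\dots<v_L=\bar u$ so that on each $(v_{l-1},v_l)$ the functions $\lceil N(u)\rceil$ and $j(u)$ have constant values $k_l$ and $j_l$. Then $k_1\le\dots\le k_L\le t$. By (11), two hypotheses that differ only in coordinate $j_l$ have overlap at least $2u$ after $k_l$ tosses, for every $u$ in this interval. Their overlap is therefore at least $2v_l$.

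**Step 3.** We construct the stopping rules in stages $l=1,\dots,L$. Stage $l$ acts at time $k_l$. Under every hypothesis it will stop with probability exactly $v_l-v_{l-1}$.

Suppose the earlier stages have this property. Let $\lambda_\omega(x)$ be the probability under $\omega$ that the first $k_l$ signs are $x$ and that no earlier stage has stopped. This measure is the distribution of the signs with mass $v_{l-1}$ removed.

Let $\omega'$ be $\omega$ with coordinate $j_l$ reversed. By Step 2, the measure $\min\{\lambda_\omega,\lambda_{\omega'}\}$ has mass at least $2v_l-2v_{l-1}$. Scale it down to a measure $\gamma_\omega=\gamma_{\omega'}$ of mass $v_l-v_{l-1}$. Under $\omega$, a surviving sequence $x$ is stopped with probability $\gamma_\omega(x)/\lambda_\omega(x)$. This completes stage $l$.

Sequences that survive all stages stop at $t$. Under every hypothesis, the quantile function of $\tau$ is then at least $N$ almost everywhere.

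The sequences stopped at stage $l$ have the same measure under $\omega$ and $\omega'$. For every estimate $z$,

$$\tfrac12(z-\mu_\omega)^2+\tfrac12(z-\mu_{\omega'})^2\ge\rho_{j_l}^2 .$$

The stages are disjoint events, so their contributions add:

$$B\ge\sum_{l=1}^L(v_l-v_{l-1})\rho_{j_l}^2=\int_0^{\bar u}\rho_{j(u)}^2\,\mathrm du .$$

The Lemma gives $R_t(N)\ge B$. Letting $\bar u\to1/2$ proves (10).

**Step 4.** We derive (5). By definition,

$$2\ln(1/u)=\xi^2+2\xi+\ln4. \tag{12}$$

For $u\le1/4$ we have $\xi\ge0.54$, so (12) gives $2\ln(1/u)\le10\xi^2$. Take $\varepsilon=1/4$ in (10) and use $\lceil N\rceil\le2N$. On $(0,1/4)$ the integrand of (10) is then at least $1/64$ times that of $\Lambda_1$. The latter integrand is nonincreasing, so $R_t(N)\ge\Lambda_1/256$.

Proposition 1 with $\varepsilon=1$ gives $R_t(N)\le6\Lambda_1+18m$. Since $N\ge1$, Chebyshev's inequality for two nonincreasing functions gives

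$$\Lambda_1\ge\int_0^1\frac{\min\{1,2\ln(1/u)\}}{N(u)}\,\mathrm du\ge2(1-e^{-1/2})\,m .$$

Hence $18m\le23\Lambda_1$, and (5) follows.

**Step 5.** We derive (6). Fix $\varepsilon\in(0,1)$. The implied constants below may depend on it. Proposition 1 gives $R_t(N)\le(1+\varepsilon)\Lambda+O(m)$.

For the lower bound, extend $\xi$ by 0 to $(1/2,1)$. By (12), $\xi(u)^2\ge2(1-\varepsilon)\ln(1/u)-O(1)$ uniformly in $u$. For $u\ge1/t$ we have $\xi(u)^2/N(u)\le2\ln t/N(0+)\to0$, so the minimum in (10) is eventually its second term. Also, $\lceil N\rceil/N\to1$ uniformly.

The range $u<1/t$ contributes at most $2(1+\ln t)/(tN(0+))$ to $\Lambda$. This is $o(m)$, because $m\ge1/t$. Therefore

$$R_t(N)\ge(1-\varepsilon)^5(1-o(1))\,\Lambda-O(m).$$

Since $m=o(\Lambda)$ and $\varepsilon$ is arbitrary, (6) follows. $\blacksquare$

### Proof of Proposition 4

Write $m=\mathcal E(1/Q_t)\ge1/t$, and use $\widetilde D_t$ with $\varepsilon=1/\ln t$. If $m>1$, its error is at most $4\le4m$. If $m\le1$, then (4) bounds its error by $(2\ln t+3\ln\ln t+O(1))\,m$. This proves the upper bound.

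For the lower bound, let $k$ be the least even integer with $k\ge(\ln t)^2$. Consider the coin problem with the two means $\pm\rho$ and one common rule: stop at $k$ if $x_1+\dots+x_k=0$, and at $t$ otherwise. Under both hypotheses the rule stops early with probability

$$p=\binom k{k/2}2^{-k}(1-\rho^2)^{k/2}.$$

The factor $\binom k{k/2}2^{-k}$ lies between $(2k)^{-1/2}$ and 1. For large $t$ we can therefore choose $\rho$ so that $p=k\ln t/t$. Then

$$-k\ln(1-\rho^2)=2\ln t+O(\ln\ln t).$$

It follows that $\rho^2=O(1/\ln t)$ and $k\rho^2=2\ln t+O(\ln\ln t)$.

Each sequence with sum 0 is equally likely under the two hypotheses, so $B\ge p\rho^2$. The instances given by the Lemma share one mechanism, and each of them has

$$\mathcal E(1/Q_t)\le\frac pk+\frac1t=\Big(1+\frac1{\ln t}\Big)\frac pk .$$

Letting $\delta\to0$ in the Lemma, we obtain

$$C_t\ge\frac{k\rho^2}{1+1/\ln t}=2\ln t+O(\ln\ln t).\qquad\blacksquare$$
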